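# The Exchange Rate between Gradients and Hessian-Vector Products in Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reddi et al. find second-order critical points of a finite sum by dividing the work between a gradient subroutine and a Hessian subroutine. We determine, up to logarithmic factors, every division of the work that is possible under their assumptions when $\epsilon\ge 1/n$. With $H$ component Hessian-vector products away from stationary points, the number of component gradients that is necessary and sufficient is
$$n+\min\{\sqrt n\,\epsilon^{-2},\ \ n\epsilon^{-4}H^{-1},\ \ n^4\epsilon^{-6}H^{-3}\}.$$
If gradients come only from full passes and averaged random mini-batches, the first term of the minimum becomes $\min\{n^{2/3}\epsilon^{-11/6},\ n^{2/3}\epsilon^{-8/3}H^{-1/3}\}$. The lower bounds hold for randomized algorithms with unlimited memory and computation. For a single function, an algorithm that may evaluate only one gradient needs $\tilde\Theta(\epsilon^{-2})$ Hessians.

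## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
in which every $f_i$ has a Lipschitz gradient, only the average $f$ need have a Lipschitz Hessian, and no convexity is assumed. The goal is a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt\epsilon\,\mathbb I$. In this section the Lipschitz constants and the initial gap are one.

Reddi et al. [1] solve (1) by alternating between SVRG and a Hessian-based step. They keep separate accounts of component gradients (IFO calls) and component Hessian-vector products (ISO calls). For $\epsilon\ge1/n$, their method makes $O(n\epsilon^{-3/2}+n^{2/3}\epsilon^{-2})$ IFO calls and $\tilde O(n\epsilon^{-3/2})$ ISO calls. Their design principle is to reserve the Hessian for the vicinity of saddle points.

The best possible *sum* of the two counts is now known to be $\tilde\Theta(n+\sqrt n\epsilon^{-2})$ [6, 7]. This does not say how much work one subroutine can take over from the other, or what the design principle costs. We answer both questions.

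**Main Contributions:** For $1/n\le\epsilon\le1/2$, we find the optimal number of IFO calls for every budget $H$ of ISO calls at points with $\|\nabla f\|>\epsilon$. Up to logarithmic factors and an additive $n$, it is as follows.

| ISO budget | Mini-batch methods | All algorithms |
|---|---|---|
| $H\le\epsilon^{-5/2}$ | $n^{2/3}\epsilon^{-11/6}$ | $\sqrt n\,\epsilon^{-2}$ |
| $\epsilon^{-5/2}\le H\le\sqrt n\,\epsilon^{-2}$ | $n^{2/3}\epsilon^{-8/3}H^{-1/3}$ | $\sqrt n\,\epsilon^{-2}$ |
| $\sqrt n\,\epsilon^{-2}\le H\le n^{3/2}\epsilon^{-1}$ | $n\epsilon^{-4}H^{-1}$ | $n\epsilon^{-4}H^{-1}$ |
| $H\ge n^{3/2}\epsilon^{-1}$ | $n^4\epsilon^{-6}H^{-3}$ | $n^4\epsilon^{-6}H^{-3}$ |

The entries $\sqrt n\epsilon^{-2}$ recover [6, 7]. The other entries have three consequences.

1. With the ISO budget of [1], the IFO count can be lowered to $\tilde\Theta(n+\epsilon^{-5/2})$, and no algorithm can lower it further.
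2. A mini-batch method that uses the Hessian only at nearly stationary points cannot remove the factor $n^{2/3}$, even if those calls are free. When $\sqrt n\epsilon^{-2}\ge n$, it must make $\tilde\Omega(\sqrt n\epsilon^{-2})$ ISO calls elsewhere to reach the optimal total cost.
3. The last row persists for a single function with a full Hessian oracle. There, $G$ gradients and $H\ge G$ Hessians trade off as $GH^3=\tilde\Theta(\epsilon^{-6})$.

**Related Work.** The rate $n^{2/3}\epsilon^{-2}$ for SVRG is from [2, 3]. SPIDER [4] reaches $\sqrt n\epsilon^{-2}$ by evaluating each batch at two consecutive iterates, and Neon2 [5] replaces Hessian-vector products by gradient differences. Peng, Tang and Jia [6] proved that $\sqrt n\epsilon^{-2}$ is optimal for individually smooth components. The closest work is that of Zhou [7], who extends this to the setting of (1) and gives a matching method. His oracle returns a gradient with every Hessian-vector product, so it cannot separate the two resources.

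Adil et al. [8] and Wu et al. [9] study the trade-off for a single function when Hessians are scarce. Our third consequence concerns the opposite side, where gradients are scarce. Arjevani et al. [10] treat stochastic Hessian-vector products without finite-sum structure. Lower bounds for convex sums with hidden indices appear in [11], whereas our oracles reveal all indices.

Our construction borrows the chain of hidden directions from Carmon et al. [12]. Flat gates, and sign vectors that are weakly visible in each component, are used in [6]. We add a coupling that forces the algorithm to read the sign vectors at separate places along a line, and two Gaussian masks that hide them. Our upper bounds combine known tools: the outer loop of [7], integration of Hessian-vector products [10], gradient transport [13], and randomized quadrature [14].

## 2 Background & Problem Setup

Each $f_i$ is twice continuously differentiable and $L$-smooth, $\nabla^2f$ is $M$-Lipschitz, and $f(0)-\inf f\le\Delta$. The dimension is arbitrary. A *solution* is a point with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{M\epsilon}\,\mathbb I$. Put
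$$\kappa=L/\sqrt{M\epsilon},\qquad K=\Delta\sqrt M\,\epsilon^{-3/2},\qquad k=\lceil10^4\log(2nK)\rceil .$$
We assume $\kappa\ge1$ and $K\ge2$ throughout. The letter $C$ denotes universal constants, and $X\lesssim Y$ means $X\le k^CY$. Tildes hide such factors, and $\Lambda$ is a sufficiently large fixed power of $k$.

**Definition 1.** An IFO call $(i,x)$ returns $(f_i(x),\nabla f_i(x))$. An ISO call $(i,x,v)$ returns $\nabla^2f_i(x)v$. It is *charged* if $\|\nabla f(x)\|>\epsilon$. A randomized algorithm has *budget* $(G,H)$ if, on every instance, with probability at least $2/3$ it outputs a solution after at most $G$ IFO calls and $H$ charged ISO calls.

**Definition 2.** A *mini-batch method* makes arbitrary ISO calls, but makes IFO calls in only two ways.

- A *pass* at $x$ costs $n$ and returns $(f_i(x),\nabla f_i(x))$ for every $i$.
- A *mini-batch* at $x$ of size $b\ge2$ costs $b$. After $x$ and $b$ are chosen, the oracle draws $b$ independent uniform indices. It returns the indices and the average of $(f_i(x),\nabla f_i(x))$ over them.

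Memory is unlimited, so a method can store a pass and use it as a control variate. The class therefore contains SGD, Adam, SVRG and both instantiations in [1], whenever they are run with batches of size at least two.

**Theorem 1.** *Let $\kappa\le\sqrt n$ and $H\ge0$. The least $G$ for which some algorithm has budget $(G,H)$ is*
$$\tilde\Theta\Big(n+\min\Big\{\sqrt nK\kappa,\ \frac{nK^2\kappa^2}{H},\ \frac{n^4K^4}{H^3}\Big\}\Big).$$
*The least $G$ for which some mini-batch method has budget $(G,H)$ is*
$$\tilde\Theta\Big(n+\min\Big\{K(n\kappa)^{2/3},\ \Big(\frac{n^2K^4\kappa^4}{H}\Big)^{1/3},\ \frac{nK^2\kappa^2}{H},\ \frac{n^4K^4}{H^3}\Big\}\Big).$$

The lower bounds use only the condition $\|\nabla f\|\le\epsilon$. They hold even if an ISO call returns the whole matrix $\nabla^2f_i(x)$, which we assume when proving them. The upper bounds make $\tilde O(K\kappa^2\operatorname{polylog}d)$ uncharged calls. Once $H$ exceeds that number, the theorem is also true with every ISO call charged.

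The curves have a simple parametrization. In units where $\epsilon=M=1$, a method travels a distance of about $K$ and needs the gradient to constant accuracy along the way. Suppose it measures the gradient with IFO calls once per distance $h\ge1$, and integrates Hessians in between. A measurement costs $\min\{(n\kappa h)^{2/3},n\}$, and an integration costs $\min\{\kappa^2h^2,nh^{4/3}\}$. The totals are
$$G_h=\frac Kh\min\{(n\kappa h)^{2/3},\,n\},\qquad H_h=\frac Kh\min\{\kappa^2h^2,\,nh^{4/3}\}.\tag{2}$$

## 3 Generic Framework

Our hard instances have two parts. A *lock* is a function whose stationary points cannot be reached without learning a sequence of passwords. A *mask* is component noise that makes the passwords expensive to read. All the lower bounds use the same lock.

Fix smooth nondecreasing functions $\tau,\pi,\sigma$ that are constant outside the following intervals: $\tau$ rises from 0 to 1 on $[\frac14,\frac12]$, $\pi$ rises from 0 to 1 on $[\frac12,\frac34]$, and $\sigma$ rises from $-1$ to 1 on $[-1,1]$. Fix a smooth $\phi$ supported in $(-30,30)$ with $|\phi'|\le1$ and $\phi(t)=t$ on $[-14,14]$.

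Let $\mathcal J\subseteq[N]$ be a set of multiples of 100, called *checkpoints*. Draw independent uniform *keys* $u_j\in\{\pm1\}^k$ for $j\in[N]$ and *passwords* $s_j\in\{\pm1\}^k$ for $j\in\mathcal J$. The variable is $x=(y,z)\in\mathbb R^k\times\mathbb R^{N\times k}$. Define
$$a_j=\frac1k\sum_lu_{jl}\tanh z_{jl},\qquad c_j=\frac1k\sum_ls_{jl}\,\sigma(y_l-j),$$
with $a_0=1$ and $a_{N+1}=0$. The gate $g_j$ is $\pi(c_j)$ if $j\in\mathcal J$, and 1 otherwise. Set
$$w_j=1-\big(1-\tau(a_{j+1})\big)\big(1-\pi(a_{j-1})g_j\big),\qquad p=\sum_{j=1}^N\pi(a_j),\qquad r=15+\sum_{j=1}^N\frac{\pi'(a_j)^2}{\|\pi'\|_\infty^2}.$$
With $A$ a large universal multiple of $k$, the lock is
$$F=\frac12\|z\|^2-A\sum_{j=1}^Nw_j(1+a_j)+5\sum_{l=1}^k\sqrt{r^2+(y_l-p)^2}-2\sum_{j\in\mathcal J}\sum_{l=1}^ks_{jl}\,\phi(y_l-j).\tag{3}$$

The second term is a chain, and $p$ counts its completed links. The third term drags every $y_l$ along with $p$. At a checkpoint, the last term, called the *hint*, displaces $y$ in the direction of the password, and this opens the gate.

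**Lemma 1.** *For all keys and passwords, $\|\nabla^2F\|\lesssim1$, $\|\nabla^3F\|\lesssim1$ and $F(0)-\inf F\lesssim N$. If $\|\nabla F(x)\|_\infty\le1$, then $a_N\ge\frac12$.*

A mask is a finite family $\Psi$ of smooth functions supported in $[0,2N]$, with bounds $\sum_{\psi\in\Psi}\psi^{(\nu)}(t)^2\le V_\nu^2$ for all $t$ and $\nu=1,\dots,4$. Given independent standard Gaussians $Z_{il\psi}$, the components are
$$f_i(x)=F(x)+\sum_{l=1}^k\omega_{il}(y_l),\qquad\omega_{il}=\sum_{\psi\in\Psi}Z_{il\psi}\,\psi.\tag{4}$$

We measure what an algorithm has learned about a password by the cost of imitating the hint with the mask. Fix a sequence of calls, including the indices drawn, a checkpoint $j$ and a coordinate $l$. An array $(v_{i\psi})$ is an *imitation* if the components $x\mapsto\sum_\psi v_{i\psi}\psi(y_l)$ give the same answers to these calls as $n$ copies of $x\mapsto2\phi(y_l-j)$. Let $I_{jl}$ be the least value of $\sum v_{i\psi}^2$ over imitations. The *load* of checkpoint $j$ is $I_j=\sum_lI_{jl}$. It cannot decrease when calls are added.

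We require two properties, in which $C_0$ is a large universal constant.

- **M.1** $V_1\le\sqrt n/(2k)$, $V_2\le\kappa h$, $V_3\le\sqrt n\,h^2$ and $N\le K/(k^{C_0}h)$ for some $h\ge1$. The numbers $G$, $H$, $|\Psi|$ and $V_{\nu+1}/V_\nu$ are at most $(2nK)^{10}$.
- **M.2** If an algorithm of the class under study makes at most $G$ IFO calls and $H$ ISO calls in all, then with probability at least $0.98$ some checkpoint ends with load at most 1.

### Hardness Analysis

**Theorem 2.** *If a mask satisfies M.1 and M.2, then no algorithm of the class has budget $(G,H)$.*

Appendix B contains the proof. The hard instances have dimension at most $K$. The theorem leaves only a question about functions of one variable, namely how cheaply $\phi$ can be imitated.

## 4 Concrete Instantiations

Below, $c_0$ is a small universal constant. We assume that the integer $R$ is positive, and treat $R=0$ in Appendix E.

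### 4.1 A fine mask for arbitrary algorithms

An ISO call sees $\phi''$ at one point. We cut $\phi''$ into narrow pieces and give each piece its own noise, so that the algorithm must examine many pieces in each component.

Let $h\ge\max\{1,\sqrt n/\kappa\}$, and set
$$q=\Big\lfloor\min\Big\{\frac{\kappa^2h^2}n,\,h^{4/3}\Big\}\Big\rfloor,\qquad\alpha=\frac{c_0\sqrt n}k,\qquad R=\Big\lfloor\frac K{100k^{C_0}h}\Big\rfloor .$$
Take $N=100R$ and $\mathcal J=\{100,200,\dots,N\}$.

Let $\beta$ be smooth and supported in $(-1,1)$, with integer translates summing to one. Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. For integers $|\rho|\le30q$ and $0\le\rho'<q$, put $\chi_{\rho'}(t)=\chi(q(t-40)-\rho')$ and define $\psi_{\rho\rho'}$ by
$$\psi_{\rho\rho'}''(t)=\beta(qt-\rho)\,\phi''(t)+\lambda\chi_{\rho'}(t)+\lambda'\chi_{\rho'}(-t).\tag{5}$$
Here $\lambda$ and $\lambda'$ are chosen so that the right side has zero integral and zero first moment. We may then take $\psi_{\rho\rho'}$ to be supported in $[-41,41]$. The mask consists of $\alpha\phi(\cdot-j)$ and all $\alpha\psi_{\rho\rho'}(\cdot-j)$, for $j\in\mathcal J$.

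**Lemma 2.** *This mask satisfies M.1 and M.2 for arbitrary algorithms, with $G=G_h/\Lambda$ and $H=H_h/\Lambda$.*

### 4.2 A coarse mask for mini-batch methods

Noise that varies slowly can have a large gradient without violating smoothness. An algorithm can cancel such noise by evaluating one component at two nearby points. Random mini-batches rarely allow this cancellation, because until their total size is comparable to $n$ they typically overlap like the edges of a forest.

Let $1\le h\le\sqrt n/\kappa$, and set
$$m=\Big\lceil\Big(\frac n{\kappa^2h^2}\Big)^{1/3}\Big\rceil,\qquad\alpha=\frac{c_0\kappa h}k,\qquad R=\Big\lfloor\frac K{2000k^{C_0}hm}\Big\rfloor,\qquad N=2000mR .$$
Block $B\in[R]$ has center $t_B=1000mB$ and contains the $m$ checkpoints $t_B,t_B+100,\dots,t_B+100(m-1)$. Let $\xi_0,\xi_1$ be smooth and supported in $(-200,200)$, with $\xi_0(t)=1$ and $\xi_1(t)=t$ on $[-100,100]$. The mask consists of $\alpha\phi(\cdot-j)$ for every checkpoint and, for every block, the two functions
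$$\alpha m^2\,\xi_0\big((t-t_B)/m\big),\qquad\alpha m^2\,\xi_1\big((t-t_B)/m\big).\tag{6}$$

**Lemma 3.** *This mask satisfies M.1 and M.2 for mini-batch methods, with $G=G_h/\Lambda$ and $H=H_h/\Lambda$. This remains true if each ISO call also returns $f_i(x)$ and $\nabla f_i(x)$.*

### 4.3 Matching algorithm

Rescale so that $\epsilon=M=1$, $L=\kappa$ and $\Delta=K$. We use the following guarantee for Oja's method ([15]; see [7, Proposition 1]). With $O(\kappa^2\operatorname{polylog}(d\kappa/\delta))$ ISO calls at $x$, and with probability $1-\delta$, it either returns a unit vector $u$ with $u^\top\nabla^2f(x)u\le-\frac12$ or correctly reports that $\nabla^2f(x)\succeq-\mathbb I$.

> **Algorithm 1.** Let $\eta=1/(100\lceil\kappa\rceil)$ and $x_0=0$. Maintain an estimate $v_t$ of $\nabla f(x_t)$ at every step. Repeat the following, giving up if more than $15K/\eta$ steps are needed.
>
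> 1. If $\|v_t\|>\frac12$, take one step of length $\eta$ along $-v_t$.
> 2. Otherwise run Oja's method at $x_t$. If it reports $\nabla^2f(x_t)\succeq-\mathbb I$, output $x_t$. If it returns $u$, choose the sign so that $\langle v_t,u\rangle\le0$, and walk a distance $\frac12$ along $u$ in steps of length $\eta$.

**Theorem 3.** *Let $\kappa\le\sqrt n$ and $h\ge1$. With the estimators of Appendix F, Algorithm 1 gives:*

- *(a) a mini-batch method with budget $(\Lambda(n+G_h),\ \Lambda H_h)$;*
- *(b) a mini-batch method with budget $(\Lambda(n+G_1),\ 0)$;*
- *(c) an algorithm with budget $(\Lambda(n+\sqrt nK\kappa),\ 0)$.*

Part (c) is due to [7] and is included for completeness. Lemma 2 does not require $\kappa\le\sqrt n$, so it also applies to a single function.

**Corollary 1.** *Let $n=1$, and let one oracle return $(f(x),\nabla f(x))$ and another return $\nabla^2f(x)$. With $H\ge\Lambda K$ Hessians in all, $\tilde\Theta(1+K^4/H^3)$ gradients are necessary and sufficient. With one gradient, $\tilde\Theta(K^{4/3})$ Hessians are necessary and sufficient for large $K$.*

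## 5 Discussion

For an algorithm that can choose its indices, ISO calls save no gradients until they are about as numerous as the gradients. For a mini-batch method they begin to help much earlier, but only if they are made where the gradient is large. Their role there is to carry the gradient estimate forward, which the design principle of [1] excludes.

The results have three limits. First, the coarse mask needs batches of size at least two. For SVRG with single samples, as printed in [1], we prove only the bound for arbitrary algorithms. Second, the fine mask uses the fact that [1] constrains only the Hessian of the average, so the curve may be lower if every component has an $M$-Lipschitz Hessian. Third, for $\kappa>\sqrt n$ accelerated methods [16] become relevant. Lemma 2 still holds there, but we do not determine the whole curve for Hessian-vector products.

---

# Appendix

## A Proof of Lemma 1

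**Derivatives and gap.** The $j$th chain term depends on three consecutive rows of $z$, and on $y$ through $g_j$. Its derivatives of order at most three are $\lesssim1$. Each $y_l$ is within distance 1 of at most one checkpoint, so at any point all but at most $k$ gates are locally constant. The terms with locally constant gates involve each row at most three times. Hence the second and third derivatives of the chain are $\lesssim1$. The hint is separable and has bounded derivatives.

The functions $p$ and $r$ are sums over disjoint rows, so their second and third derivatives are $\lesssim1$. Each row of $\nabla p$ and $\nabla r$ carries a factor $\pi'(a_j)$, which gives $\|\nabla p\|^2+\|\nabla r\|^2\lesssim r$. The $\nu$th derivative of the Euclidean norm at $(r,y_l-p)$ is $O(r^{1-\nu})$. By the chain rule, each square root in (3) has second derivative $\lesssim r^{-1}r+1$ and third derivative $\lesssim r^{-2}r^{3/2}+r^{-1}r^{1/2}+1$. Both are $\lesssim1$.

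Finally, $F(0)\le Ck$ and $F\ge-2AN-Ck$.

**Points with small gradient.** Suppose $\|\nabla F(x)\|_\infty\le1$. We first show that
$$w_j=1\ \Longrightarrow\ a_j>\tfrac34.\tag{7}$$
Regard the two middle terms of (3) as a function of $(a,y)$, and write its derivative in $a_j$ as $-k\lambda_j$. Every $w_{j'}$ is nondecreasing in $a_j$, and $1+a_{j'}>0$. The derivative of the third term in $a_j$ is at most $Ck$ in absolute value. Thus $k\lambda_j\ge Aw_j-Ck$, and we fix $A$ so that $w_j=1$ implies $\lambda_j\ge50$.

For $t=u_{jl}z_{jl}$, the bound on $\partial F/\partial z_{jl}$ reads $|t-\lambda_j\operatorname{sech}^2t|\le1$. This forces $t\ge-1$. It also excludes $t\in[-1,2]$, where $50\operatorname{sech}^2t>3$. So $a_j>\tanh2>\frac34$, which proves (7).

Let $J$ be the largest index in $\{0,\dots,N\}$ with $a_J\ge\frac12$, and suppose that $J<N$. If $a_{j+1}\ge\frac12$ then $w_j=1$. Downward induction with (7) therefore gives $a_j>\frac34$ for all $j<J$. Since $a_j<\frac12$ for $j>J$, we have $p\in[J-1,J]$ and $r\in[15,16]$. Moreover $\partial w_j/\partial g_j=0$ unless $j\in\{J,J+1\}$.

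We claim that $g_J=g_{J+1}=1$. At most one of the two indices is a checkpoint. If there is one, call it $j$, and note that $|j-p|\le2$. With $d_l=y_l-p$,
$$\frac{\partial F}{\partial y_l}=\frac{5d_l}{\sqrt{r^2+d_l^2}}-2\sum_{j'\in\mathcal J}s_{j'l}\,\phi'(y_l-j')-\theta_ls_{jl},$$
where $\theta_l\ge0$, and $\theta_l=0$ unless $|y_l-j|<1$.

If $\theta_l=0$, the first term is at most 3 in absolute value, so $|d_l|\le\frac34r\le12$. In either case $|y_l-j|\le14$, and the sum equals $s_{jl}$. Multiplying by $s_{jl}$ gives
$$\frac{5s_{jl}d_l}{\sqrt{r^2+d_l^2}}\ge1.$$
Hence $s_{jl}d_l\ge r/5\ge3$ and $s_{jl}(y_l-j)\ge1$. This holds for every $l$, so $c_j=1$, and the claim follows.

If $J\ge1$, the claim gives $w_J=1$, so $a_J>\frac34$. This inequality also holds if $J=0$. Then $w_{J+1}=1$, so $a_{J+1}>\frac34$, contradicting the choice of $J$. ∎

## B Proof of Theorem 2

**Step 1: the instance is admissible.** Let $\bar\omega_l=\frac1n\sum_i\omega_{il}$. We claim that with probability at least $0.99$, for all $i,l$ and $\nu=1,2,3$,
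$$\|\omega_{il}^{(\nu)}\|_\infty\le kV_\nu,\qquad\|\bar\omega_l^{(\nu)}\|_\infty\le kV_\nu/\sqrt n.\tag{8}$$
Take a grid in $[0,2N]$ of spacing $V_\nu/(\sqrt{|\Psi|}\,V_{\nu+1})$. Each bound $|Z_{il\psi}|\le\sqrt k$, and each bound $|\omega_{il}^{(\nu)}|\le\sqrt kV_\nu$ at a grid point, fails with probability at most $2e^{-k/2}$. When they all hold, $\omega_{il}^{(\nu)}$ is $\sqrt{k|\Psi|}\,V_{\nu+1}$-Lipschitz, so it is bounded by $2\sqrt kV_\nu$ everywhere. The function $\sqrt n\,\bar\omega_l$ has the same law as $\omega_{il}$. A union bound using M.1 proves the claim.

Under (8), Lemma 1 and M.1 give
$$\|\nabla^2f_i\|\lesssim\kappa h,\qquad\|\nabla^3f\|\lesssim h^2,\qquad\|\nabla f-\nabla F\|_\infty\le\tfrac12.$$
The last bound and the support condition give $f(0)-\inf f\lesssim N$.

Rescale the components to $2\epsilon\lambda f_i(x/\lambda)$ with $\lambda=k^Ch\sqrt{\epsilon/M}$. For large $C$, they are $L$-smooth and their average has an $M$-Lipschitz Hessian. The gap is $\lesssim hN\epsilon^{3/2}M^{-1/2}$, which is at most $\Delta$ for large $C_0$. An $\epsilon$-stationary point of the rescaled sum corresponds to a point with $\|\nabla f\|\le\frac12$, where $a_N\ge\frac12$ by Lemma 1. We continue in the unscaled variables.

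**Step 2: truncation.** Stop the algorithm when its next call would exceed $G$ IFO calls or $H$ ISO calls, charged or not. A *proposal* is the point of an answered call, the point of this refused call, or the output. There are at most $Q=G+H+1$ proposals.

Every ISO call before the first $\epsilon$-stationary proposal is charged. So if the original algorithm succeeds within its budget, the truncated one proposes an $\epsilon$-stationary point. In Steps 3 and 4 we fix the algorithm's random seed and the sequence from which the oracle takes its random indices.

**Step 3: a password with small load is not found.** Fix a checkpoint $j$, and condition on the keys and the other passwords. Consider a modified run in which $g_j$ is replaced by zero, and which halts instead of answering any call that would make $I_j>1$. Let $P_s$ be its law when $s_j=s$. Let $P_0$ be its law when the hint of checkpoint $j$ is also deleted. Let $E_s$ be the event that some proposal has $\frac1k\sum_ls_l\sigma(y_l-j)\ge\frac14$.

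Near a point with $c_j<\frac14$ the true gate vanishes. The true and modified runs therefore agree until a proposal has $c_j\ge\frac14$ or the load would exceed 1. Consequently
$$\Pr\big[I_j\le1\text{ at the end, and some proposal has }c_j\ge\tfrac14\big]\le\mathbb E_sP_s(E_s).$$

In the modified runs, each answer consists of known quantities plus linear functionals of $Z$. Under $P_s$ the hint adds a shift. By the definition of the load, that shift is reproduced on all answered calls by moving $Z$ through a vector of squared length at most 1: use the optimal imitation for each $l$, multiplied by $-s_l$. Lemma 4 in Appendix G gives $P_s(E_s)\le\sqrt{eP_0(E_s)}$.

The law $P_0$ does not depend on $s$, so Hoeffding's inequality gives $\mathbb E_sP_0(E_s)\le Qe^{-k/32}$. By Jensen's inequality, the displayed probability is at most $\sqrt{eQe^{-k/32}}$.

**Step 4: a closed gate is not bypassed.** Near a point where $c_j<\frac14$ and $a_{j'}<\frac14$ for all $j'\ge j$, the functions $w_{j'}$, $\tau(a_{j'})$ and $\pi(a_{j'})$ vanish for all $j'\ge j$. There $F$ agrees with the lock in which $u_j,\dots,u_N$ are replaced by zero.

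The proposals made against that lock are independent of these keys. By Hoeffding's inequality, the probability that no true proposal has $c_j\ge\frac14$, but some true proposal has $a_{j'}\ge\frac14$ with $j'\ge j$, is at most $NQe^{-k/32}$.

**Conclusion.** Sum Steps 3 and 4 over the checkpoints and apply M.2. Some proposal has $a_N\ge\frac14$ with probability at most
$$0.02+N\sqrt{eQe^{-k/32}}+N^2Qe^{-k/32}\le0.03.$$
Hence there is an instance satisfying (8) on which the algorithm succeeds within its budget with probability at most $0.03/0.99<2/3$. ∎

## C Proof of Lemma 2

**M.1.** The first term of (5) has integral and first moment $O(1/q)$. The function $\chi_{\rho'}$ has integral $\Theta(1/q)$ and barycenter in $(40,41)$. Thus $\lambda,\lambda'=O(1)$. It follows that $|\psi_{\rho\rho'}'|=O(1/q)$, and that $|\psi_{\rho\rho'}^{(\nu)}|=O(q^{\nu-2})$ for $\nu=2,3,4$.

There are $O(q^2)$ pairs $(\rho,\rho')$, and any $t$ lies in the support of $\psi''_{\rho\rho'}$ for only $O(q)$ of them. We may therefore take $V_1=C\alpha$ and $V_\nu=C\alpha q^{\nu-3/2}$ for $\nu\ge2$. Since $\sqrt{nq}\le\kappa h$ and $q^{3/2}\le h^2$, the bounds on $V_1,V_2,V_3$ hold for small $c_0$. The size bounds hold because $R\ge1$ implies $h\le K$.

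**M.2.** Fix $j$ and $l$. Let $G_i$ and $H_i$ count the IFO and ISO calls to component $i$ at points with $|y_l-j|<50$. All other calls see neither $\phi(y_l-j)$ nor the functions used below. We build an imitation one component at a time.

*Case I: $G_i\ge1$ or $H_i>q/2$.* Put the coefficient $2/\alpha$ on $\alpha\phi(\cdot-j)$. This reproduces $2\phi(\cdot-j)$ exactly, at cost $4/\alpha^2$.

*Case II: $G_i=0$ and $H_i\le q/2$.* Only second derivatives must match, on the set $T$ of queried values of $y_l-j$. Let $S$ be the set of $\rho$ with $\beta(qt-\rho)\ne0$ for some $t\in T$. Let $S'$ be the set of $\rho'$ with $\chi_{\rho'}(\pm t)=0$ for all $t\in T$. Then $|S|\le2H_i$ and $|S'|\ge q/2$. By (5),
$$\frac1{|S'|}\sum_{\rho\in S,\ \rho'\in S'}\psi_{\rho\rho'}''(t)=\phi''(t)\qquad\text{for all }t\in T.$$
Put the coefficient $2/(\alpha|S'|)$ on each of the corresponding mask functions. The cost is $4|S|/(\alpha^2|S'|)\le16H_i/(q\alpha^2)$.

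In both cases the cost is at most $16(G_i+H_i/q)/\alpha^2$. Each call is counted for at most $k$ pairs $(j,l)$, so
$$\sum_jI_j\le\frac{16k}{\alpha^2}\Big(G+\frac Hq\Big)\lesssim\frac Gn+\frac H{nq}.$$
By (2), $G_h\lesssim Rn$ and $H_h\lesssim Rnq$. For large $\Lambda$ the sum is at most $R$, the number of checkpoints. Some load is therefore at most 1. ∎

## D Proof of Lemma 3

**M.1.** We may take $V_1=C\alpha m$ and $V_2=V_3=V_4=C\alpha$. Since $\kappa h\le\sqrt n$, we have $\kappa hm\le2(n\kappa h)^{1/3}\le2\sqrt n$. All the bounds follow for small $c_0$.

**Many blocks see a forest.** Split every mini-batch into *groups* of two or three indices. We may assume that each group draws a fresh uniform triple, discarding the third entry if it is a pair. A call *meets* block $B$ if $|y_l-t_B|<200m$ for some $l$. Each call meets at most $k$ blocks.

Whether a call meets $B$ is decided before its indices are drawn. The triples of the calls meeting $B$, extended by fresh triples if necessary, are thus independent and uniform. Consider the incidence multigraph between the first $\lfloor n/1000\rfloor$ of these triples and the $n$ indices.

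The expected number of cycles through $t$ triples is at most $(n/1000)^t6^tn^{-t}$, where $t=1$ accounts for an index repeated within a triple. The sum over $t\ge1$ is below $0.007$. By counting spanning trees, the expected number of connected sets of $t$ triples is at most
$$\binom{\lfloor n/1000\rfloor}t\,t^{t-2}(9/n)^{t-1}\le n\,(9e/1000)^t.$$
Take $t=\lfloor k/3\rfloor$. With probability at least $0.99$, the multigraph is a forest in which each tree has at most $k$ indices and at most $k$ triples. By Markov's inequality, with probability at least $0.98$ this holds for at least half of the blocks.

Call such a block *good* if, in addition, the calls meeting it have total IFO cost at most $n/1000$. By (2),
$$G_h\lesssim Rn\lesssim Rm^3\alpha^2,\qquad H_h\lesssim Rm\alpha^2.\tag{9}$$
At most $1000kG/n\le R/4$ blocks fail the cost condition, so at least $R/4$ blocks are good. No pass meets a good block, and the groups meeting it form a forest with the same size bounds. We regard an unused index as a tree by itself.

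**Adjusting one group.** For each group $E$ of this forest there is a vector $\zeta_E\in\{0,\pm1\}^n$, supported on the tree of $E$, whose entries sum to 1 over $E$ and to 0 over every other group of the forest.

To construct it, put 1 on one index of $E$ and 0 on the others, and then proceed outward. Each new group has exactly one index that is already assigned, and at least one that is not. Give one new index the opposite value, and any remaining index zero. This is where we use $b\ge2$.

**The imitation.** Fix a checkpoint $j$ in a good block and a coordinate $l$. A group or ISO call is *near* if its point has $|y_l-j|<50$. A tree is *marked* if it contains the index of an ISO call that meets the block. We assign functions to the components as follows.

1. If a marked tree contains a near group or the index of a near ISO call, give each of its indices the function $2\phi(\cdot-j)$. This costs at most $4k/\alpha^2$. Give zero to the indices of the other marked trees.
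2. For each near group $E$ in an unmarked tree, take the combination $\vartheta_E$ of the two functions (6) whose value and derivative at that group's $y_l$ equal those of $2|E|\phi(\cdot-j)$. Its coefficients are $O(1/(\alpha m))$. Give each index $i$ of an unmarked tree the function $\sum_E\zeta_E(i)\vartheta_E$. By Cauchy–Schwarz, this costs $O(k^2/(\alpha m)^2)$ per near group.

We check that this is an imitation. Calls that do not meet the block see zero in both families. ISO calls and groups in marked trees see either the exact function $2\phi(\cdot-j)$, or zero at a point that is not near. This holds for values and gradients as well as Hessians. In an unmarked tree, the functions of a group $E$ sum to $\vartheta_E$ if $E$ is near, and to zero otherwise. Every mini-batch average is therefore correct.

There are at most $kH$ marked trees over all good blocks, each with at most $k$ groups. Each group or ISO call is near for at most $k$ pairs $(j,l)$. Summing over the checkpoints of good blocks gives
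$$\sum_jI_j\lesssim\frac H{\alpha^2}+\frac G{\alpha^2m^2}.$$
By (9), this is at most $Rm/4$ for large $\Lambda$. There are at least $Rm/4$ such checkpoints, so one of them has load at most 1. ∎

## E Proof of Theorem 1

Theorem 2 and Lemma 2 exclude the budget $(G_h/\Lambda,H_h/\Lambda)$ for all algorithms when $h\ge\max\{1,\sqrt n/\kappa\}$. Together with Lemma 3, they exclude it for mini-batch methods for every $h\ge1$. If $R=0$ in either construction, then $G_h\lesssim n$, and the same conclusion follows from Lemma 5 in Appendix G. Lemma 5 also supplies the additive term $n$.

The smallest $h\ge1$ with $H_h\ge H$ is
$$h(H)=\max\Big\{1,\ \frac H{K\kappa^2},\ \Big(\frac H{nK}\Big)^3\Big\}.$$
Substituting in (2) and using $\kappa^2\le n$ shows that $G_{h(H)}$ is the four-term minimum in the theorem. Substituting $\max\{h(H),\sqrt n/\kappa\}$ gives the three-term minimum. Multiplying or dividing $H$ by $\Lambda$ changes either minimum by a factor of at most $\Lambda^3$.

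For the lower bounds, take $h=h(\Lambda H)$ for mini-batch methods, and $h=\max\{h(\Lambda H),\sqrt n/\kappa\}$ in general. For the upper bounds, use Theorem 3(b) if $H<\Lambda H_1$, and Theorem 3(a) with $h=h(H/\Lambda)$ otherwise. An unrestricted algorithm uses the better of this and Theorem 3(c). ∎

## F Proof of Theorem 3 and Corollary 1

**The outer loop.** Suppose that $\|v_t-\nabla f(x_t)\|\le0.01$ at every step and that every run of Oja's method succeeds. A gradient step lowers $f$ by at least $0.49\eta-\kappa\eta^2/2\ge\eta/4$. A walk along $u$ changes $f$ by at most
$$\tfrac12(0.01)-\tfrac12\cdot\tfrac12\cdot\tfrac14+\tfrac16\cdot\tfrac18\le-\tfrac1{30}.$$
Every move thus lowers $f$ by at least $1/15$ of its length. The algorithm stops within path length $15K$, after $O(K\kappa)$ steps and at most $30K+1$ runs of Oja's method. These runs occur where $\|\nabla f\|\le0.51$, so they are uncharged, and the output is a solution. We take $\delta=1/(1000K)$.

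It remains to supply the estimates. Pinelis's inequality [17] states that a martingale in Euclidean space, started at zero and with increments bounded by $d_1,d_2,\dots$, has final norm at least $\lambda$ with probability at most $2\exp(-\lambda^2/(2\sum d_i^2))$. We call an error *negligible* if it is such a martingale with $\sum d_i^2\le10^{-6}/k$. By a union bound over the steps, all the negligible errors below are at most $10^{-3}$ with probability at least $0.9$. Each estimate contains at most two of them.

**Part (a): measuring.** We reset $v_t$ at $t=0$ and every $\lfloor h/\eta\rfloor$ steps. If $h\ge\sqrt n/\kappa$, each reset is a pass, and the IFO cost is $O(n+nK/h)$.

Otherwise let $\mu=(nh/\kappa^2)^{1/3}$, so that $h\le\mu\le\sqrt n/\kappa$. Make a pass at $t=0$ and every $\lfloor\mu/\eta\rfloor$ steps, and let $\tilde x$ be the point of the latest one. Reset with the SVRG estimate
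$$\hat g(x)=\nabla f(\tilde x)+\frac1b\sum_{i\in\text{batch}}\big(\nabla f_i(x)-\nabla f_i(\tilde x)\big).$$
Each summand has norm at most $\kappa\mu$, so $b=\lceil Ck\kappa^2\mu^2\rceil$ makes the error negligible. The IFO cost is
$$O\big(n(1+K/\mu)+b(1+K/h)\big)\lesssim n+G_h.$$

**Part (a): integrating.** Between resets we use one of two rules.

*Case I: $\kappa^2h^2\le nh^{4/3}$.* With $D=x_t-x_{t-1}$, add to $v_{t-1}$ the average of $b'$ independent samples of $\nabla^2f_i(x_{t-1}+\theta D)D$, where $i\in[n]$ and $\theta\in[0,1]$ are uniform. Each sample has mean $\nabla f(x_t)-\nabla f(x_{t-1})$ and norm at most $\kappa\eta$. The error since the last reset has $\sum d_i^2\le4\kappa^2\eta h/b'$, so it is negligible for $b'=\lceil Ck\kappa h\rceil$. The ISO cost is $\lesssim K\kappa^2h=H_h$.

*Case II: $\kappa^2h^2>nh^{4/3}$.* Place an *anchor* at each reset and after every further path length $1/20$. To move the estimate from one anchor to the next, divide the chord between them into $q$ equal pieces. For each piece, multiply its displacement by $\nabla^2f$ at a uniform point of the piece, using $n$ ISO calls, and add the results.

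The error of a piece has mean zero. Its norm is at most $q^{-2}$, because $\nabla^2f$ is 1-Lipschitz. There are at most $20hq$ pieces between resets, so the total error is negligible for $q=\lceil(Ckh)^{1/3}\rceil$. Between anchors, start from the anchor's estimate and use the rule of Case I with $h=1$. The ISO cost is $\lesssim Knh^{1/3}+K\kappa^2\lesssim H_h$.

**Part (b).** Make passes as above with $\mu=(n/\kappa^2)^{1/3}$. Following [13], set $\theta=20\eta$, $v_0=\nabla f(0)$ and
$$x_t'=x_t+\frac{1-\theta}\theta(x_t-x_{t-1}),\qquad v_t=(1-\theta)v_{t-1}+\theta\,\hat g(x_t').$$
Since $x_t=(1-\theta)x_{t-1}+\theta x_t'$, the linear terms of the Taylor expansions at $x_t$ cancel, and
$$\|(1-\theta)\nabla f(x_{t-1})+\theta\nabla f(x_t')-\nabla f(x_t)\|\le\frac{\eta^2}{2\theta}.$$
These terms contribute at most $\eta^2/(2\theta^2)=1/800$ to the error of $v_t$.

Since $\|x_t'-\tilde x\|\le2\mu$, the sampling error of $v_t$ has $\sum d_i^2\le16\kappa^2\mu^2\theta/b$. It is negligible for $b=\lceil Ck\kappa\mu^2\rceil$. The IFO cost is $\lesssim n+nK/\mu+K\kappa^2\mu^2\lesssim n+G_1$, and the estimator makes no ISO calls.

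**Part (c).** Take $h=\sqrt n/\kappa$ in part (a), and replace each sample in Case I by $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. This has the same mean and the same norm bound. The IFO cost is $\lesssim n+\sqrt nK\kappa$. ∎

**Proof of Corollary 1.** For $n=1$ we have $G_h=K/h$ and $H_h=Kh^{1/3}$. The budget $(G_h/\Lambda,H_h/\Lambda)$ is excluded for every $h\ge1$, as in Appendix E. The choices $h=(\Lambda H/K)^3$ and $h=K/\Lambda$ give the two lower bounds.

For the upper bounds, use Case II with exact gradients at the resets. Between anchors, extrapolate with the anchor's Hessian, which adds an error of at most $1/800$. Replace each run of Oja's method by one Hessian evaluation. This uses $O(1+K/h)$ gradients and $\lesssim Kh^{1/3}$ Hessians. For $h=16K$, the only reset is the initial one. ∎

## G Other Lemmas

Both lemmas are standard.

**Lemma 4.** *Let $Z$ be a standard Gaussian vector. A deterministic procedure chooses a bounded number of pairs $(\ell_t,\mu_t)$, each as a function of the earlier answers. The answers are $\langle\ell_t,Z\rangle$ under $P_0$ and $\langle\ell_t,Z\rangle+\mu_t$ under $P_1$. Suppose that along every run there is a vector $v$ with $\|v\|\le1$ and $\langle\ell_t,v\rangle=\mu_t$ for all $t$. Then $P_1(E)\le\sqrt{eP_0(E)}$ for every event $E$ determined by the answers.*

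*Proof.* Apply Gram–Schmidt to the $\ell_t$ as they arrive, and apply the same linear operations to the $\mu_t$ and the answers. Because $v$ exists, a linearly dependent query is redundant under both laws and can be dropped.

The remaining answers $Y_t$ are conditionally $N(0,1)$ under $P_0$ and $N(\mu_t,1)$ under $P_1$. Bessel's inequality gives $\sum\mu_t^2\le1$. The squared likelihood ratio is
$$\exp\Big(\sum_t(2\mu_tY_t-2\mu_t^2)\Big)\exp\Big(\sum_t\mu_t^2\Big).$$
The first factor has mean one under $P_0$, and the second is at most $e$. Cauchy–Schwarz completes the proof. ∎

**Lemma 5.** *No algorithm has budget $(n/10,H)$, for any $H$.*

*Proof.* Choose $i^*\in[n]$ and $s\in\{\pm1\}$ uniformly, and let $f_i(x)=\frac L2x^2-2n\epsilon s\,x\,\mathbf 1[i=i^*]$ on $\mathbb R$. The gap is $2\epsilon^2/L\le\Delta$, since $K\kappa\ge2$.

ISO answers do not depend on $(i^*,s)$, and $n/10$ IFO calls reach $i^*$ with probability at most $1/10$. If they do not reach it, the output is the one produced on the components $\frac L2x^2$. That point is $\epsilon$-stationary for at most one value of $s$. The success probability is therefore at most $\frac1{10}+\frac12<\frac23$. ∎
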